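# A Short Proof of Cooperative Learning Equilibrium, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Clifton and Riché's main theorem says that two reinforcement learners are in equilibrium if they jointly optimize a welfare function and answer each defection with one block of punishment. This note gives a short proof of that theorem in corrected form. A correction is unavoidable: for every admissible block schedule, there is a two-action game that satisfies all of the original assumptions and admits a profitable deviation. The corrected theorem prescribes a sufficient finite punishment length, and recovers the original algorithm when one block meets the requirement. For schedules that grow faster than exponentially, it also needs a condition on the learning phases. Examples show that neither amendment can be dropped. The proof consists of a variance bound and a telescoping sum, and it uses no convergence rates.

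## 1 Introduction

When two principals delegate their decisions to reinforcement learners, an agreement about which algorithms to run is stable only if neither gains by substituting another. A pair of algorithms with this property is a *learning equilibrium* [Brafman and Tennenholtz, 2004]. Clifton and Riché, cited below as [CR], seek a learning equilibrium that also optimizes an agreed welfare function and forgives defections after a finite time. Their Theorem 3.1 asserts that a simple block algorithm achieves this.

That statement is false as printed, so I do not prove it verbatim. In the main calculation of their Appendix A, a player who cooperated in block $b-1$ is assigned the cooperative payoff in block $b$. This omits the gain from defecting in block $b$ itself, which one block of punishment need not offset. The calculation also evaluates payoffs only at block boundaries, whereas the payoff is defined as a lower limit over all times.

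This note proves the original conclusions (exact equilibrium against all deviations, locally optimal welfare, and finite punishments) after repairing these two points. The treatment has three advantages.

1. **The proof is shorter.** The original calculation carries convergence rates, accuracy thresholds, indicators of accurate estimation, and a worst-case frequency of defection. None appears here. Bounded convergence handles the estimation errors, and one telescoping identity handles the incentives.

2. **The learning assumptions are weaker.** Convergence in probability suffices, at any speed, and only one side of it is needed for the punishment learner. The dominating-measure assumption is dropped. State spaces and policy classes remain general.

3. **The correction is sharp.** For the usual block schedules, $k$ blocks of punishment suffice if $k$ times the per-step loss from punishment is at least the largest per-step gain from defection. Below this threshold there is a counterexample for every schedule.

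The model, the two subroutines, and the block-by-block decomposition of payoffs are from [CR], who relate their blocks to those of Wiseman [2012]. Punishing long enough to cancel a gain is the classical idea behind the limit-of-means folk theorems [Aumann and Shapley, 1994; Rubinstein, 1994]. It is used algorithmically by Littman and Stone [2005] and Lerer and Peysakhovich [2017]. Jacq et al. [2020] use finite retaliation to obtain learning equilibria in repeated symmetric games. The last step of my proof adapts the classical comparison of arithmetic and logarithmic means [Hardy, 1949]. No result from these works is assumed.

I know of no other proof or correction of the theorem. My comments concern the version of [CR] listed in the references. I have not compared it with the same authors' working paper *Towards cooperation in learning games*.

## 2 Learning games

Two players, $i$ and $j$, play a stochastic game with finite action sets. At time $t=0,1,\dots$ they observe the state $S^t$ and choose actions $A_1^t,A_2^t$. Player $j$ receives $R_j^t=r_j(S^t,A_1^t,A_2^t)$, and the next state is drawn from $P(\cdot\mid S^t,A_1^t,A_2^t)$. The commonly observed history $H^t$ records play up to and including $S^t$. The randomization used at each step is independent of the past.

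A parameter $\theta_j\in\Theta$ specifies a stationary, possibly randomized, policy. For a profile $\theta=(\theta_1,\theta_2)$, let $V_j(\theta)$ be player $j$'s long-run expected average reward. Under Assumption A3 below it exists and does not depend on the initial state.

A *learning algorithm* $\sigma_j$ assigns a parameter to each history. For a profile $\sigma$ of algorithms, put

$$
v_j(T;\sigma)=\frac1T\,\mathbb E_\sigma\sum_{t<T}R_j^t,
\qquad
V_j(\sigma)=\liminf_{T\to\infty}v_j(T;\sigma).
$$

**Definition 2.1** (Learning equilibrium). The profile $\sigma$ is a learning equilibrium if $V_j(\sigma_i,\bar\sigma_j)\le V_j(\sigma)$ for $j=1,2$ and every learning algorithm $\bar\sigma_j$.

**Definition 2.2** (Perfect policy monitoring). Monitoring is perfect if, after each step, the history shows whether each player complied with the agreed cooperative learner. Noncompliance is called *defection*.

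Compliance may be checked on visible parameters, or on actions by means of a shared random seed. Everything below applies to both.

## 3 Enforcement by finite punishments

Fix a welfare function $w(\theta)=w\{V_1(\theta),V_2(\theta)\}$ and a local maximizer $\theta^C$. Write $V_j^C=V_j(\theta^C)$. As in [CR], each player $i$ is assumed to have a punishment parameter $\theta_i^p$ for which

$$
\delta_j:=V_j^C-\max_{\theta_j}V_j(\theta_i^p,\theta_j)>0. \tag{1}
$$

### 3.1 Construction and main theorem

Fix positive integers $M_b,N_b$ for $b\ge0$. Block $b$ has length $L_b=M_b+N_b$ and starts at time $t_b=\sum_{c<b}L_c$. It consists of a *learning phase* of $M_b$ steps followed by a *deployment phase* of $N_b$ steps. Player $i$ uses a block in one of two ways.

- In a **cooperative block**, it runs the cooperative learner $\mathcal O^C$ to obtain an estimated profile $\theta^{b,C}$, and then deploys its own component.
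- In a **punishment block**, it runs the punishment learner $\mathcal O^p$ to obtain an estimate $\theta_i^{b,p}$, and then deploys it.

Call a cooperative block an *offence* if player $j$ defects during it. Given positive integers $\ell=(\ell_b)$, the algorithm $\sigma_i^\ell$ follows this rule:

> If block $b$ is an offence, use blocks $b+1,\dots,b+\ell_b$ for punishment. Use every other block cooperatively.

Algorithm 3 of [CR] is the case $\ell\equiv1$. Self-play is the same for every $\ell$.

Punishments will be measured with the weights

$$
\lambda_b=L_b/t_{b+1}\in(0,1].
$$

Their sum diverges. Indeed, $\sum_{c=b}^{B-1}\lambda_c\ge(t_B-t_b)/t_B$, so every tail of the series is at least $1$.

Suppose that $i$ uses $\sigma_i^\ell$ and $j$ uses $\bar\sigma_j$. Following [CR], let

$$
\hat V_j^{b,C},\qquad V_j^{b,C},\qquad \hat V_j^{b,p},\qquad V_j^{b,p}
$$

be $j$'s expected average rewards over the deployment phase of block $b$, given $H^{t_b}$ and the block's estimate, when play follows $\theta^{b,C}$, $\theta^C$, $(\theta_i^{b,p},\bar\sigma_j)$ and $(\theta_i^p,\theta_j^p)$ respectively. Define the estimation errors

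$$
e_b^C=\big|\hat V_j^{b,C}-V_j^{b,C}\big|,
\qquad
e_b^p=\big(\hat V_j^{b,p}-V_j^{b,p}\big)^+ .
$$

Set $e_b^C=0$ unless block $b$ is cooperative and its learning phase is free of defection. Set $e_b^p=0$ unless block $b$ is a punishment block.

The assumptions below keep the numbering of [CR]. Their Assumption 4 is not needed.

**Theorem 3.1** (Forgiving and welfare-optimal learning equilibrium). *Suppose that monitoring is perfect, and that the following hold for $j=1,2$ and each $\bar\sigma_j$.*

- **A1.** *$e_b^C\to0$ in probability.*
- **A2.** *$e_b^p\to0$ in probability.*
- **A3.** *There are $K<\infty$ and $\gamma\in(0,1)$ such that $\|\nu P_\theta^t-\nu_\theta\|_{TV}\le K\gamma^t$ for all profiles $\theta$, initial laws $\nu$ and times $t$. Here $P_\theta$ is the state transition kernel under $\theta$, and $\nu_\theta$ is its stationary law.*
- **A5.** *Rewards are bounded, and $j$'s average reward over any interval is at most $V_j^C+\Delta_j$, where $\Delta_j\ge0$.*
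- **A6.** *$\sum_{b<B}M_b=o(t_B)$.*

*Choose punishment lengths satisfying*

$$
\liminf_{b\to\infty}\frac{\lambda_{b+1}+\dots+\lambda_{b+\ell_b}}{\lambda_b}\ \ge\ \max_j\frac{\Delta_j}{\delta_j}. \tag{2}
$$

*Then, for $j=1,2$ and every $\bar\sigma_j$,*

$$
\liminf_{B\to\infty}v_j(t_B;\sigma_i^\ell,\bar\sigma_j)\ \le\ V_j^C\ =\ \lim_{B\to\infty}v_j(t_B;\sigma^\ell).
$$

*If in addition*

$$
M_b/t_b\to0, \tag{3}
$$

*then $v_j(T;\sigma^\ell)\to V_j^C$ along all $T$. Consequently $\sigma^\ell$ is a learning equilibrium, and its welfare $w\{V_1(\sigma^\ell),V_2(\sigma^\ell)\}$ equals $w(\theta^C)$.*

*Proof.* See Appendix A.

Condition (3) follows from A6 whenever $t_{b+1}=O(t_b)$. It is not needed at all if payoffs are evaluated at block boundaries, as in the calculation of [CR].

Condition (2) places no restriction on the game or the schedule, and it can be met without knowing the game.

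**Corollary 3.2** (Choice of punishment lengths). *Condition (2) holds in each of the following cases.*

1. *For any schedule, $\ell_b$ is the least positive integer with $\lambda_{b+1}+\dots+\lambda_{b+\ell_b}\ge\lambda_b\log(b+2)$.*
2. *The schedule satisfies $\lambda_{b+1}/\lambda_b\to1$, and $\ell\equiv k$ with $k\delta_j\ge\Delta_j$ for $j=1,2$.*

*Proof.* In the first case $\ell_b$ is finite because $\sum_b\lambda_b=\infty$, and the ratio in (2) tends to infinity. In the second case the ratio tends to $k$. ∎

Polynomial schedules $L_b\sim ab^d$ have $\lambda_b\sim(d+1)/b$, so the first rule punishes an offence in block $b$ for only about $\log b$ blocks. Geometric schedules $L_b\sim a\rho^b$, with $\rho>1$, have $\lambda_b\to1-1/\rho$. For both families, the second case shows that the *unmodified* algorithm of [CR] is a welfare-optimal learning equilibrium whenever $\Delta_j\le\delta_j$ for both players.

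### 3.2 Counterexamples

Fix $\Delta,\delta>0$, an integer $k\ge1$, and any schedule satisfying A6. At each step the next state is drawn uniformly from $\{0,\dots,k\}$, independently of everything else. Rewards do not depend on the state and are given in Table 1.

| | Player 2: C | Player 2: D |
|---|---|---|
| **Player 1: C** | $0,\ 0$ | $-2\Delta,\ \Delta$ |
| **Player 1: D** | $-2\Delta,\ -\delta$ | $-2\Delta,\ -\delta$ |

*Table 1: Rewards $(r_1,r_2)$.*

The policy parameters $x,y\in[0,1]$ are the two players' probabilities of playing C. The utilitarian welfare is

$$
V_1+V_2=-2\Delta(1-xy)+\Delta x(1-y)-\delta(1-x).
$$

It is strictly increasing in $x$, and at $x=1$ it is strictly increasing in $y$. So (C, C) is the only local maximizer, and $V_1^C=V_2^C=0$.

Playing D fixes the opponent's reward at a negative constant, so (1) holds with $\delta_1=2\Delta$ and $\delta_2=\delta$. Also $\Delta_1=0$ and $\Delta_2=\Delta$. Let $\mathcal O^C$ always return (C, C), and let $\mathcal O^p$ always play and return D. Then $\hat V_j^{b,C}=V_j^{b,C}$ and $\hat V_j^{b,p}=V_j^{b,p}$ exactly, against every opponent. The state space is finite and the chain mixes in one step. Thus all six assumptions of [CR] hold, including their rates.

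**Punishments that are too short.** Let $\mathcal O^C$ prescribe (C, C) during learning, and take $\ell\equiv k$ with $k\delta<\Delta$. Self-play pays $0$ to both players.

Let player 2 instead play D throughout each block $b\ge1$ with $b\equiv S^1\pmod{k+1}$, and C at all other times. Each block $b\ge k+1$ is then an offence with probability $1/(k+1)$ and a punishment block otherwise. At every step of these blocks, player 2's expected reward is

$$
\frac{\Delta-k\delta}{k+1}>0.
$$

Hence $\sigma^\ell$ is not a learning equilibrium. Taking $k=1$, $\Delta=2$, $\delta=1$ refutes Theorem 3.1 of [CR] for every schedule.

The prose of [CR], unlike their pseudocode, renews punishment after a defection inside a punishment block. The deviator above plays C in those blocks, so that variant fails too.

**Learning phases that are too long.** Suppose that (3) fails. This is compatible with A6: take $M_b=t_b+1$ and $N_b=(b+1)M_b$.

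Let $\mathcal O^C$ prescribe (D, D) during learning, while still returning (C, C). For some $c>0$ and infinitely many $b$, learning occupies at least a fraction $c$ of the first $t_b+M_b$ steps. Therefore, for every $\ell$,

$$
V_1(\sigma^\ell)+V_2(\sigma^\ell)\le-c(2\Delta+\delta)<0=w(\theta^C).
$$

So the welfare conclusion can fail on any schedule that violates (3).

## 4 Discussion

The proposal of [CR] survives the correction. Consistent learners of a cooperative policy and a punishment policy can be combined into a forgiving, welfare-optimal learning equilibrium. The speed of learning is irrelevant to the limiting payoffs, while the length of punishment relative to the offending block is essential.

The scope is otherwise that of the original. The equilibrium is Nash, and subgame perfection is not claimed. Consistency of the learners is a hypothesis, and it must hold in the play generated by a deviation as well as in self-play. Imperfect monitoring is not treated.

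## References

R. J. Aumann and L. S. Shapley. Long-term competition: a game-theoretic analysis. In N. Megiddo, ed., *Essays in Game Theory*. Springer, 1994.

R. I. Brafman and M. Tennenholtz. Efficient learning equilibrium. *Artificial Intelligence* 159:27–47, 2004.

[CR] J. Clifton and M. Riché. Towards cooperative learning equilibrium in reinforcement learning. Manuscript.

G. H. Hardy. *Divergent Series*. Oxford University Press, 1949.

A. Jacq, J. Perolat, M. Geist and O. Pietquin. Foolproof cooperative learning. *ACML*, 2020. arXiv:1906.09831.

A. Lerer and A. Peysakhovich. Maintaining cooperation in complex social dilemmas using deep reinforcement learning. arXiv:1707.01068, 2017.

M. L. Littman and P. Stone. A polynomial-time Nash equilibrium algorithm for repeated games. *Decision Support Systems* 39:55–66, 2005.

A. Rubinstein. Equilibrium in supergames. In N. Megiddo, ed., *Essays in Game Theory*. Springer, 1994.

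T. Wiseman. A partial folk theorem for games with private learning. *Theoretical Economics* 7, 2012.

## Appendix A: Proof of Theorem 3.1

Fix $j$ and an algorithm $\bar\sigma_j$, possibly $\sigma_j^\ell$ itself. Drop the index $j$, and subtract a constant from the reward so that $V^C=0$. Constants in $O(\cdot)$ depend only on the game. The estimation errors are bounded, so A1 and A2 give

$$
\varepsilon_b:=\mathbb E\big(e_b^C+e_b^p\big)\to0.
$$

**Step 1: one deployment phase.** Run a fixed profile $\theta$ from any initial law, and put $X_t=R^t-V(\theta)$. For $s<t$, conditioning on $H^{s+1}$ and applying A3 gives $\mathbb E[X_sX_t]=O(\gamma^{t-s-1})$. Hence $\mathbb E(\sum_{t<n}X_t)^2=O(n)$, and so

$$
\mathbb E_\theta\Big|\sum_{t<n}R^t-nV(\theta)\Big|=O(\sqrt n). \tag{4}
$$

In particular,

$$
\hat V^{b,C}=V(\theta^{b,C})+O(N_b^{-1/2}),\qquad
V^{b,C}=O(N_b^{-1/2}),\qquad
V^{b,p}\le-\delta+O(N_b^{-1/2}). \tag{5}
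$$

Suppose that block $b$ is cooperative and its learning phase is free of defection. By (5), $|V(\theta^{b,C})|\le e_b^C+O(N_b^{-1/2})$. Consider a copy of the deployment phase in which both players follow $\theta^{b,C}$ throughout, coupled to agree with actual play until the first defection. Let $Z_b(n)$ be the sum of its first $n$ rewards. For all other blocks, put $Z_b(n)=0$. Applying (4) conditionally on the history at the start of deployment gives

$$
\mathbb E|Z_b(n)|\le n\varepsilon_b+O(\sqrt n)\qquad(0\le n\le N_b). \tag{6}
$$

**Step 2: self-play.** Among the first $T$ steps, let $m(T)$ count the learning steps, and let $n_b\le N_b$ count the deployment steps of block $b$. Put

$$
\eta(T)=m(T)+\sum_b\big(\sqrt{n_b}+n_b\varepsilon_b\big).
$$

At most $m(T)$ of the $n_b$ are nonzero, so $\sum_b\sqrt{n_b}\le\sqrt{m(T)\,T}$ by Cauchy–Schwarz. Also $\sum_bn_b\varepsilon_b=o(T)$, because $\varepsilon_b\to0$. Thus $\eta(T)=o(T)$ whenever $m(T)=o(T)$. By A6 this holds along $T=t_B$. Under (3) it holds along all $T$, since $m(T)\le m(t_B)+M_B$ for $t_B\le T<t_{B+1}$.

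In self-play nobody defects, so every block is cooperative and the copies coincide with actual play. By (6), $|v(T;\sigma^\ell)|=O(\eta(T)/T)$. This proves both claims about self-play.

**Step 3: deviations.** Let $G_b$ be the total reward in block $b$, and set

$$
Y_b=\begin{cases}
\Delta&\text{if block } b \text{ is an offence},\\
-\delta&\text{if block } b \text{ is a punishment block},\\
0&\text{otherwise.}
\end{cases}
$$

In an offence, $G_b\le\Delta L_b$ by A5. In any other cooperative block, $G_b\le O(M_b)+|Z_b(N_b)|$. Both bounds hold pathwise.

Whether $b$ is a punishment block is determined by $H^{t_b}$. If it is, then by (5) its conditional expected deployment reward is

$$
N_b\hat V^{b,p}\le-\delta N_b+N_be_b^p+O(\sqrt{N_b}).
$$

Adding the three cases and using (6),

$$
\mathbb EG_b\le L_b\,\mathbb EY_b+O\big(M_b+\sqrt{N_b}+N_b\varepsilon_b\big).
$$

Over $b<B$ the error terms sum to $O(\eta(t_B))=o(t_B)$. Therefore

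$$
v(t_B;\sigma_i^\ell,\bar\sigma_j)\le x_B+o(1),
\qquad
x_B:=\frac1{t_B}\sum_{b<B}L_b\,\mathbb EY_b\ \ge-\delta .
$$

It remains to show that $\liminf_B x_B\le0$.

By (2), there are deterministic $u_b\ge0$ with $u_b\to0$ and

$$
\Delta\lambda_b-\delta(\lambda_{b+1}+\dots+\lambda_{b+\ell_b})\le\lambda_bu_b .
$$

On each sample path, group every offence with the punishment blocks it triggers. The groups are disjoint. Among the blocks $b<B$, only the last group can be incomplete, and it contributes at most $\Delta$ to $\sum_{b<B}\lambda_bY_b$. Hence

$$
\sum_{b<B}\lambda_bY_b\le\Delta+\sum_{b<B}\lambda_bu_b. \tag{7}
$$

With $x_0=0$, the running averages satisfy $x_{b+1}-x_b=\lambda_b(\mathbb EY_b-x_b)$. Summing this identity and taking expectations in (7) gives

$$
\sum_{b<B}\lambda_b(x_b-u_b)\le\Delta-x_B\le\Delta+\delta\qquad\text{for all }B.
$$

Since $\sum_b\lambda_b=\infty$ and $u_b\to0$, this forces $\liminf_b x_b\le0$, which proves the claim about deviations.

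A lower limit over all times is at most the lower limit along $(t_B)$. So under (3), Steps 2 and 3 give

$$
V_j(\sigma_i^\ell,\bar\sigma_j)\le V_j^C=V_j(\sigma^\ell)\qquad(j=1,2).
$$

Thus $\sigma^\ell$ is a learning equilibrium with welfare $w(\theta^C)$. ∎
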